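# Checking Regularity of Traffic User Equilibria with Junction Interactions: A Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sensitivity theorem of Lu (2008) for fixed-demand traffic user equilibria assumes that a certain normal map is a homeomorphism, and it comes with three sufficient conditions for this property. We determine when an exact and efficient test can exist. We assume rational data, positive equilibrium arc costs, and that every directed path is a route. The cost Jacobian is block diagonal, and each block is a positive scalar or belongs to a fixed finite list of junction matrices. If all matrices on the list are symmetric, or all are positive semidefinite plus, the property can be decided in polynomial time. For every other list it is coNP-complete, even on acyclic networks with one origin-destination pair. In particular, it is hard for monotone costs. It is also hard when the Jacobian differs from the identity in a single entry. For one origin-destination pair and a single junction whose arcs all carry flow, we again classify every junction matrix.

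*Key words:* traffic user equilibrium; sensitivity analysis; asymmetric costs; normal map; computational complexity

## Introduction

This paper studies the cost of verifying the main hypothesis of equilibrium sensitivity analysis. Lu (2008, Theorem 2.3) proved that an equilibrium arc flow with positive demands is locally unique, Lipschitz continuous, and semidifferentiable in the cost and demand parameters, provided that the normal map of the cost Jacobian on the critical cone is a homeomorphism. We call such an equilibrium *regular*. Lu observed that a direct test must examine too many cells, and offered three sufficient conditions instead. One may hope to extend these conditions to an exact and efficient test, because arc costs in a road network interact only within small junctions.

We show that, unless P = NP, this can be done for exactly two kinds of junction models: symmetric ones, and monotone ones with the additional "plus" property defined below. Any other model makes the test coNP-complete with one origin-destination (OD) pair.

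Very little interaction is needed. Suppose that all costs are separable with positive slopes, except that the cost on arc 1 has derivative $\gamma$ with respect to the flow on arc 2. Let $s_1,s_2$ be the slopes of these two arcs. With one OD pair, every equilibrium is regular if $|\gamma|<s_1+s_2$, and the test is coNP-complete if $|\gamma|>s_1+s_2$. With two OD pairs the same transition occurs at $2\sqrt{s_1s_2}$.

The rest of this introduction fixes notation and discusses earlier work. Section 1 expresses regularity through determinants on cycle spaces. Section 2 proves the classification, which is collected in Theorem 2.8. Section 3 gives examples, and §4 concludes.

A square matrix $J$, not necessarily symmetric, is *positive semidefinite* (psd) if $v^TJv\ge0$ for all $v$. It is *psd-plus* if, in addition, $v^TJv=0$ implies $Jv=0$ (see Luo and Tseng 1991). Positive definite matrices and symmetric psd matrices are psd-plus. We write $\oplus$ for the block diagonal sum, $\mathrm{Id}$ for an identity matrix, and $\mathbf 1$ for a vector of ones. For a directed graph $H$, the *cycle space* $Z(H)$ consists of the arc vectors, of arbitrary sign, that vanish outside $H$ and satisfy flow conservation at every node. Connectedness and forests refer to the underlying undirected graph.

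Consider a network with $\alpha$ arcs, possibly parallel, and OD pairs $w$ with demands $d_w>0$. The routes of a pair are all directed paths from its origin to its destination. Let $S$ be the polytope of feasible arc flows and $f$ the arc cost function. A flow $x^0\in S$ with costs $c^0=f(x^0)$ is an equilibrium if $\langle c^0,x-x^0\rangle\ge0$ for all $x\in S$ (Smith 1979, Dafermos 1980). Let $L$ be the Jacobian of $f$ at $x^0$. The critical cone and the normal map are

$$K=\{z\in T_S(x^0):\langle c^0,z\rangle=0\},\qquad L_K(z)=L\Pi_K(z)+z-\Pi_K(z),\tag{0.1}$$

where $T_S$ is the tangent cone and $\Pi_K$ is the Euclidean projector.

An *instance* consists of the network and rational data $d,x^0,c^0,L$, where $c^0>0$ and $x^0$ is an equilibrium. It is *regular* if $L_K$ is a homeomorphism. Each instance is realized by the affine costs $f(x)=c^0+L(x-x^0)$. Multiplying $c^0$ by a large constant makes these costs positive throughout $S$ and changes neither $K$ nor $L$.

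For the perturbed affine costs $f(x)+u$, regularity is also necessary for the conclusion of Lu's theorem. Indeed, for small $z$ and $u$, the flow $x^0+z$ is an equilibrium exactly when $-Lz-u$ is normal to $K$ at $z$ (Lu 2008, Equation (1.21)). By homogeneity, a locally unique continuous solution forces $L_K$ to be bijective, and hence a homeomorphism. Our lower bounds therefore apply to the conclusion of that theorem as well as to its hypothesis.

Let $\mathcal J$ be a fixed finite set of rational square matrices. An instance is *over* $\mathcal J$ if $L$ is block diagonal, after reordering the arcs, and each block is either a member of $\mathcal J$ or a positive scalar. The arcs of a block $J\in\mathcal J$ form a *junction of type* $J$. As with crossing traffic streams, they need not share endpoints. The remaining arcs are *ordinary*, and their diagonal entries are their *slopes*.

Earlier sensitivity analyses, including Tobin and Friesz (1988), Qiu and Magnanti (1989), and Patriksson and Rockafellar (2003), use forms of strong monotonicity. The recent analysis of Wang, Shao, and Wu (2026) treats separable costs. Junction models can violate both monotonicity and symmetry (Smith 1982, Heydecker 1983), which is a reason to want Lu's weaker hypothesis. Exact criteria for that hypothesis are due to Robinson (1980, 1992) and Dontchev and Rockafellar (1996), but they range over all principal minors or all faces of a cone. Robinson (1993) simplified the criterion under symmetry. The tractable cases in Proposition 2.1 are thus essentially known; our contribution is that there are no others.

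The closest lower bound is the theorem of Coxson (1994) that recognizing P-matrices, those with all principal minors positive, is coNP-complete. Tseng (2000) treats related matrix classes. Coxson's theorem yields hardness on parallel arcs if arbitrarily many arcs may interact through an arbitrary input matrix. Here the interactions are fixed in advance, so the difficulty must be encoded in the network. As a by-product, we strengthen Coxson's theorem to matrices whose skew-symmetric part has rank at most two.

Three ideas are borrowed. Encoding maximum cut in a bilinear form follows Poljak and Rohn (1993). Representing a signed coupling by doubled nodes is a standard device for resistor networks (see Gremban 1996). Testing the small graphs obtained by deleting and contracting resistors follows the uniqueness theory of Nielsen and Willson (1980) and Nishi and Chua (1984).

## 1. Techniques

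### 1.1. Faces of the Critical Cone

For a subspace $V$ with basis matrix $A$, let $\operatorname{sgn}(V)$ be the sign of $\det(A^TLA)$. This does not depend on the basis. We put $\operatorname{sgn}(\{0\})=1$. The coherent orientation theorem takes the following form.

**Theorem 1.1 (Robinson 1992).** *For a polyhedral convex cone $K$, the map $L_K$ is a homeomorphism if and only if $\operatorname{sgn}(F-F)$ has the same nonzero value for all nonempty faces $F$ of $K$.*

Let $H_w$ be the union of the user optimal, that is, cheapest, routes of pair $w$. The cost of an arc of $H_w$ is the difference between the distances of its ends from the origin. Since $c^0>0$, the graph $H_w$ is acyclic, and all its routes are user optimal. Hence the face

$$Q=\{x\in S:\langle c^0,x-x^0\rangle=0\}$$

consists of the sums $x=\sum_w y_w$ in which $y_w$ is a nonnegative flow of value $d_w$ in $H_w$. For $x\in Q$, let $H_w(x)$ consist of the arcs on which $y_w$ is positive in at least one such decomposition. Define

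$$V(x)=\sum_w Z(H_w(x)).\tag{1.1}$$

A basis of $V(x)$ can be computed in polynomial time by linear programming.

**Lemma 1.2.** *The spans of the faces of $K$ are the spaces $V((x+x^0)/2)$ with $x\in Q$. In particular, $K\cap(-K)=V(x^0)$ and $K-K=\sum_wZ(H_w)$. Deciding regularity is in coNP.*

**Proof.** We have $K=T_Q(x^0)$. The spans of its faces are therefore the subspaces parallel to those faces of $Q$ that contain $x^0$. For the first two assertions, it suffices to show that $V(x)$ is the subspace parallel to the smallest face of $Q$ containing $x$.

By averaging, $x$ has a decomposition in which every $y_w$ is positive throughout $H_w(x)$. Thus $x\pm\epsilon z\in Q$ for each $z\in V(x)$ and small $\epsilon$. Conversely, suppose $x\pm\epsilon z\in Q$. The average of decompositions of these two points is a decomposition of $x$. Both decompositions are therefore supported in the graphs $H_w(x)$, and subtracting them gives $z\in V(x)$.

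Every face of $Q$ has a relative interior point that is an average of at most $\alpha+1$ vertices, and such a point has polynomial size. By Theorem 1.1, irregularity is certified by a point $x\in Q$ of polynomial size for which the sign of $V((x+x^0)/2)$ is zero or differs from that of $V(x^0)$. □

For one OD pair $(o,t)$, let $H^0$ be the graph of used arcs. Call a subgraph *admissible* if it contains $H^0$ and is a union of user optimal routes.

**Lemma 1.3.** *An instance with one OD pair is regular if and only if $\operatorname{sgn}(Z(H))$ has the same nonzero value for all admissible $H$.*

*Moreover, let $H^*$ be an acyclic union of paths from $o$ to $t$, and let $H^0$ be a nonempty union of some such paths. One can construct $d,x^0,c^0$ in polynomial time so that all routes of $H^*$ are user optimal and the graph of used arcs is $H^0$.*

**Proof.** With one OD pair, $H_w(x)$ is the support of $x$. This gives the first assertion. For the second, number the nodes in topological order, and let the cost of an arc be the difference of the numbers at its ends. For each arc of $H^0$, send one unit along a route of $H^0$ containing it. □

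### 1.2. Determinants on Cycle Spaces

For a directed graph $H$ and a matrix $L$ indexed by its arcs, put

$$\delta(H,L)=\det(A^TLA),$$

where the columns of $A$ form a basis of the lattice of integer vectors in $Z(H)$. The fundamental cycles of any spanning forest form such a basis. The value is independent of the basis, and it is 1 when $Z(H)=\{0\}$.

We call a $k\times k$ matrix $J$ *cycle-nonnegative* if $\delta(\Gamma,J)\ge0$ for every directed graph $\Gamma$ with arcs $1,\dots,k$, loops allowed. This is a finite list of inequalities. For $k=2$, the nonzero cycle spaces are $\mathbb R^2$ and the lines through $(1,0)$, $(0,1)$, and $(1,\pm1)$. The list is then

$$J_{11}\ge0,\quad J_{22}\ge0,\quad\det J\ge0,\quad|J_{12}+J_{21}|\le J_{11}+J_{22}.\tag{1.2}$$

**Lemma 1.4.** *Let a connected graph $H$ consist of a junction of type $J$ and ordinary arcs $e$ with slopes $r_e$. Then*

$$\delta(H,L)=\sum_T\delta(H_T,J)\prod_{e\text{ ordinary},\ e\notin T}r_e.\tag{1.3}$$

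*Here $T$ ranges over the forests of ordinary arcs that, together with the junction arcs, connect all nodes. The graph $H_T$ is obtained by contracting $T$ and deleting the other ordinary arcs.*

**Proof.** We use induction on the number of ordinary arcs and suppress the matrix argument. Let $e$ be ordinary. If $e$ is a loop, then $\delta(H)=r_e\delta(H\setminus e)$. If it is a bridge, then $\delta(H)=\delta(H/e)$.

Otherwise, use the fundamental cycles of a spanning tree avoiding $e$. Then $r_e$ occurs in only one entry of $A^TLA$, a diagonal entry whose cofactor is $\delta(H\setminus e)$. Dropping coordinate $e$ identifies the cycle lattices of $H$ and $H/e$, so

$$\delta(H)=r_e\delta(H\setminus e)+\delta(H/e).$$

The right side of (1.3) satisfies the same three recursions. □

Suppose now that the ordinary arcs alone connect all nodes. Delete the row of a node $o$ from the node-arc incidence matrix, and let $B$ and $N$ be its junction and ordinary columns. With $D=\operatorname{diag}(r_e)$, the *nodal matrix* $G=ND^{-1}N^T$ is positive definite.

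Every symmetric matrix $G$ with nonpositive off-diagonal entries and positive row sums is a nodal matrix. To realize it, join $i$ and $j$ by an arc of slope $-1/G_{ij}$ whenever $G_{ij}<0$, and join $o$ to $i$ by an arc of slope $1/(G\mathbf1)_i$. The orientations of these arcs do not affect $G$.

**Lemma 1.5.** *In this setting, $\delta(H,L)$ has the sign of $\det(J+B^TG^{-1}B)$.*

**Proof.** The space $Z(H)=\{(z,y):Bz+Ny=0\}$ is the direct sum of

$$\{(z,-D^{-1}N^TG^{-1}Bz):z\in\mathbb R^k\}\quad\text{and}\quad\{(0,y):Ny=0\}.$$

The bilinear form of $L=J\oplus D$ has no cross terms between these spaces. Its matrix on the first is $J+B^TG^{-1}B$, and it is positive definite on the second. □

A similar splitting lets us make all slopes equal to one. Replace an ordinary arc of slope $a/b$, with $a,b$ positive integers, by $b$ parallel paths of $a$ arcs of slope one. Flows divided equally among the paths reproduce the original form. Circulations within the paths contribute a positive definite block with no cross terms. The sign of $\delta$ is therefore unchanged.

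## 2. Regularity of Traffic User Equilibria

Section 2.1 treats the tractable cases. Section 2.2 contains the main reduction, and §2.3 extends it to all matrices that are neither symmetric nor psd. Section 2.4 uses a different reduction for the remaining psd matrices.

### 2.1. Tractable Cases

Let $A$ be a basis matrix of $K\cap(-K)$.

**Proposition 2.1.** *If $L$ is psd-plus, the instance is regular if and only if $L$ is positive definite on $K-K$. If $L$ is symmetric, the instance is regular if and only if $A^TLA$ is nonsingular and $L$ is positive definite on*

$$V_1=\{z\in K-K:A^TLz=0\}.$$

*Both criteria can be checked in polynomial time, for any number of OD pairs.*

**Proof.** Positive definiteness on $K-K$ makes every sign in Theorem 1.1 positive. If it fails and $L$ is psd-plus, then $Lz=0$ for some nonzero $z\in K-K$. In that case $\operatorname{sgn}(K-K)=0$.

Let $L$ be symmetric. Nonsingularity of $A^TLA$ is necessary, because $V_0=K\cap(-K)$ is a face. When it holds, we have $K-K=V_0\oplus V_1$, and each face $F$ satisfies

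$$\operatorname{sgn}(F-F)=\operatorname{sgn}(V_0)\,\operatorname{sgn}((F-F)\cap V_1).$$

Positive definiteness on $V_1$ is thus sufficient. Conversely, a maximal chain of faces gives nested subspaces of $V_1$ of every dimension. Regularity makes all their signs positive, and Sylvester's criterion gives positive definiteness.

Lemma 1.2 supplies the required bases in polynomial time. □

**Proposition 2.2.** *Suppose there are one OD pair and one junction, the type $J$ is cycle-nonnegative, and all junction arcs are used. Then the instance is regular if and only if $A^TLA$ is nonsingular.*

**Proof.** Only sufficiency needs proof. All terms in (1.3) are nonnegative. Since $\delta(H^0,L)\ne0$, some forest $T$ contributes a positive term for $H^0$. Given an admissible $H$, extend $T$ by ordinary arcs that attach the new nodes one at a time. The contracted graph is unchanged, so the expansion for $H$ also has a positive term. Lemma 1.3 applies. □

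### 2.2. One Junction and One OD Pair

We first place the junction in a fixed network, the *core*, whose determinant is exactly zero. We then attach a network of ordinary arcs that decides the sign.

The core has nodes $o,1,\dots,2k$. Junction arc $j$ runs from $2j-1$ to $2j$, so $B$ has rank $k$. Every two nodes are also joined by an ordinary arc. The possible nodal matrices form the open cone $\mathcal G$ of symmetric matrices with negative off-diagonal entries and positive row sums. Put

$$\Phi(G)=\det(J+B^TG^{-1}B).$$

**Lemma 2.3.** *Let the rational matrix $J$ be neither symmetric nor cycle-nonnegative. There are a rational $G_0\in\mathcal G$ and linearly independent rational vectors $p,q$ such that, for small symmetric $E$,*

$$\Phi(G_0-E)=q^TEp+O(\|E\|^2).\tag{2.1}$$

**Proof.** Choose $\Gamma$ with $\delta(\Gamma,J)<0$. Gluing components at single nodes preserves the cycle space, so we may assume that $\Gamma$ is connected. Its nodes partition the $2k$ ends of the junction arcs. Add $o$ to one class, and let $T$ be a union of spanning trees of the classes, made of ordinary arcs of the core. Then $H_T=\Gamma$.

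Give the arcs of $T$ slope $1/s$ and the other ordinary arcs slope $s$. As $s\to\infty$, the term of $T$ dominates (1.3). By Lemma 1.5, $\Phi$ is negative somewhere on $\mathcal G$.

The set $\mathcal R=\{B^TG^{-1}B:G\in\mathcal G\}$ is a cone of positive definite matrices. It is open in the symmetric matrices, because $X\mapsto B^TXB$ is a surjective linear map. For $R\in\mathcal R$, we have $\det(J+sR)>0$ for large $s$. By continuity, there are $R_1\in\mathcal R$ and $z_1\ne0$ with $(J+R_1)z_1=0$.

Since $J\ne J^T$, we can choose a rational $z$ arbitrarily near $z_1$ with $(J-J^T)z\ne0$. Put $e=-(J+R_1)z$ and

$$R=R_1+\frac{ez^T+ze^T}{\|z\|^2}-\frac{(e^Tz)\,zz^T}{\|z\|^4}+s\left(\mathrm{Id}-\frac{zz^T}{\|z\|^2}\right).$$

Then $(J+R)z=0$, and $R\in\mathcal R$ if $z-z_1$ and $s$ are small. For all but finitely many $s$, the form of $J+R$ on $z^\perp$ is nonsingular, so $J+R$ has rank $k-1$.

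The symmetric matrices $X$ satisfying $(J+B^TXB)z=0$ form a rational affine space. Within it, the conditions $X^{-1}\in\mathcal G$ and $\operatorname{rank}(J+B^TXB)=k-1$ define an open set, which we have shown to be nonempty. Choose a rational $X$ in this set, and put $G_0=X^{-1}$ and $R_0=B^TXB$.

The adjugate of $J+R_0$ is $z\hat z^T$, where $\hat z\ne0$ is rational and $(J^T+R_0)\hat z=0$. The vectors $z$ and $\hat z$ are independent, because

$$(J^T+R_0)z=(J^T-J)z\ne0.$$

Differentiating the determinant gives (2.1) with $p=G_0^{-1}Bz$ and $q=G_0^{-1}B\hat z$. □

Asymmetry enters through the independence of $p$ and $q$. If they were parallel, the linear term in (2.1) would move in the same direction whenever an arc was added.

**Proposition 2.4.** *Let the rational matrix $J$ be neither symmetric nor cycle-nonnegative. Regularity is coNP-hard on acyclic networks with one OD pair and one junction of type $J$. One may require that all junction arcs be used, that all ordinary slopes equal one, and that $\delta(H,L)\ne0$ for every admissible $H$.*

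**Proof.** It is NP-complete to decide whether a simple graph on $n$ vertices has a cut with at least $\ell$ edges, where $1\le\ell\le n^2$ (Garey and Johnson 1979). Let $M$ be the Laplacian of the graph. For $\sigma,\sigma'\in\{-1,1\}^n$, define the odd integer

$$\chi(\sigma,\sigma')=2\sigma^TM\sigma'-8\ell+1.\tag{2.2}$$

Since $M$ is symmetric and psd, the maximum of $\sigma^TM\sigma'$ is attained with $\sigma=\sigma'$. It equals four times the size of a maximum cut. Also $\chi(\mathbf1,\mathbf1)<0$. Thus $\chi$ takes both signs exactly when the required cut exists.

We construct, in three steps, a network whose determinants have the signs of $\chi$. Implied constants depend only on $J$.

*Step 1: a nodal matrix.* Take $G_0,p,q$ from Lemma 2.3. Choose rational vectors $b,b'$ with

$$b^Tq=b'^Tp=1,\qquad b^Tp=b'^Tq=0.$$

Use the $2n+2$ indices $0,\dots,n,0',\dots,n'$, and let $a$ and $a'$ be the indicator vectors of the unprimed and primed indices. Put

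$$\hat M=(1-8\ell)\oplus32M,\qquad Y=\begin{bmatrix}0&\hat M\\ \hat M&0\end{bmatrix}.$$

The absolute row sums of $Y$ are $O(n^2)$. Let $\epsilon=1/(C_0n^5)$, where the integer constant $C_0$ is sufficiently large.

For a set $I$ of indices other than $0$ and $0'$, let $D_I$ be diagonal, with entries 2 on $I$ and 1 elsewhere. Define

$$\Theta_I=D_I-\epsilon Y,\qquad U=\mathrm{Id}-\epsilon|Y|,\qquad C=\epsilon^2(ab^T+a'b'^T),\qquad W=\epsilon\mathbf1\mathbf1^T.$$

Here $|Y|$ is the entrywise absolute value, and $C$ and $W$ have size $(2n+2)\times2k$.

Introduce two nodes $i^+,i^-$ for each index $i$. Let $\pi$ be a vector of variables for the nodes $1,\dots,2k$, and write the variables of the new nodes as $\pi^\pm=\mu\pm\xi$. Let $G_I$ be the symmetric matrix, in the coordinates $(\pi,\pi^+,\pi^-)$, of the quadratic form

$$\pi^TG_0\pi-2\xi^TC\pi+\xi^T\Theta_I\xi+(\mu-W\pi)^TU(\mu-W\pi).\tag{2.3}$$

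For $I=\varnothing$, its blocks are

$$\begin{aligned}
(\pi,\pi)&:\ G_0+W^TUW, &\qquad (\pi^\pm,\pi)&:\ -\tfrac12(UW\pm C),\\
(\pi^\pm,\pi^\pm)&:\ \tfrac12\mathrm{Id}-\tfrac\epsilon4(|Y|+Y), & (\pi^+,\pi^-)&:\ -\tfrac\epsilon4(|Y|-Y).
\end{aligned}$$

Entries of $UW$ are at least $\epsilon/2$, while those of $C$ are $O(\epsilon^2)$. Moreover, $G_\varnothing-(G_0\oplus\frac12\mathrm{Id})$ has absolute row sums $O(\epsilon n^2)$. For large $C_0$, it follows that $G_\varnothing$ has positive row sums and nonpositive off-diagonal entries. In the columns $1,\dots,2k$ the off-diagonal entries are strictly negative. In particular, $G_\varnothing$ is a nodal matrix.

*Step 2: the traffic network.* Let $H^0$ consist of the junction and the ordinary arcs that realize $G_\varnothing$. For each index $i\ne0,0'$, add an ordinary arc of slope 4 between $i^+$ and $i^-$, which we call a *switch*. It adds $(\pi_i^+-\pi_i^-)^2/4=\xi_i^2$ to the quadratic form. Hence the graph $H^I$, consisting of $H^0$ and the switches in $I$, has nodal matrix $G_I$.

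Order the nodes with $o$ first, then the new nodes, and then $1,\dots,2k$. Orient all arcs forward and put $t=2k$. In $H^0$, every node other than $o$ has an arc from $o$, and every node other than $t$ has an arc to $t$. Each $H^I$ is therefore a union of routes. Lemma 1.3 gives an instance whose used graph is $H^0$ and whose admissible graphs are exactly the $H^I$.

*Step 3: the signs.* Minimizing (2.3) over $\mu$ and $\xi$ shows that the Schur complement of $G_I$ on the nodes $1,\dots,2k$ is $G_0-E_I$, where

$$E_I=C^T\Theta_I^{-1}C,\qquad\|E_I\|=O(\epsilon^4n).$$

By Lemma 1.5, $\delta(H^I,L)$ has the sign of $\Phi(G_0-E_I)$.

For $1\le i\le n$, write the diagonal entries of $D_I^{-1}$ at $i$ and $i'$ as $(3+\sigma_i)/4$ and $(3+\sigma'_i)/4$. This identifies the sets $I$ with the pairs $(\sigma,\sigma')$. Since $a^TD_I^{-1}a'=0$ and $M\mathbf1=0$, the Neumann series gives

$$a^T\Theta_I^{-1}a'=\epsilon\,a^TD_I^{-1}YD_I^{-1}a'+O(\epsilon^2n^5)=\epsilon\chi(\sigma,\sigma')+O(\epsilon^2n^5).$$

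We have $Cq=\epsilon^2a$ and $Cp=\epsilon^2a'$, so (2.1) yields

$$\Phi(G_0-E_I)=\epsilon^5\bigl(\chi(\sigma,\sigma')+O(\epsilon n^5)\bigr).\tag{2.4}$$

For large $C_0$, the error in parentheses is smaller than $1/2$ in absolute value for every $I$. Each determinant is then nonzero and has the sign of $\chi$. The instance is regular exactly when there is no cut with at least $\ell$ edges.

Finally, the entries of $G_\varnothing$ are bounded and have a common denominator $O(\epsilon^{-3})$. The replacement described after Lemma 1.5 therefore has polynomial size. We let all paths replacing an arc of $H^0$ be used, and we replace each switch by one unused path of four arcs. The admissible graphs still correspond to the sets $I$, with the same signs. □

### 2.3. Nonmonotone Junctions

A matrix can be cycle-nonnegative without being psd. We show that such a matrix, if not symmetric, becomes hard once we allow either several junctions or a second OD pair.

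If $J$ is not psd, there is an integer vector $v$ with no zero entries such that

$$v^TJv<0.\tag{2.5}$$

**Lemma 2.5.** *If $J$ is not psd, then some finite sum $J\oplus\dots\oplus J$ is not cycle-nonnegative.*

**Proof.** Take $P=\prod_i|v_i|$ copies of $J$. Arrange the $P$ copies of arc $i$ in an array of $P/|v_i|$ parallel directed paths, each with $|v_i|$ arcs. Connect the $k$ arrays in series, directing array $i$ forward if $v_i>0$ and backward otherwise. Call this graph $\Gamma'$, and obtain $\Gamma$ by identifying its two ends.

The vector $\bar v=(v,\dots,v)$ sends $P$ units around the resulting ring, so $Z(\Gamma)=Z(\Gamma')\oplus\mathbb R\bar v$. Every vector in $Z(\Gamma')$ has coordinate sum zero on each array.

Let $L_s$ be the sum of $P$ copies of $J+s\,\mathrm{Id}$. The vectors $L_s\bar v$ and $L_s^T\bar v$ are constant on each array, so they are orthogonal to $Z(\Gamma')$. Choose $s>0$ with $\bar v^TL_s\bar v<0$ and $\delta(\Gamma',L_s)\ne0$. This is possible because the latter is a nonzero polynomial in $s$. Then $\delta(\Gamma,L_s)$ and $\delta(\Gamma',L_s)$ have opposite signs, so one of them is negative.

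Adding $s\,\mathrm{Id}$ has the same effect on these determinants as placing an ordinary arc of slope $s$ in series with every arc. The expansion (1.3), with $L_0$ as the junction matrix, must therefore have a negative coefficient. □

**Proposition 2.6.** *If the rational matrix $J$ is neither symmetric nor psd, regularity is coNP-hard on acyclic networks with two OD pairs and one junction of type $J$.*

**Proof.** Put $D_v=\operatorname{diag}(|v_i|)$ and $J'=D_vJD_v$. The vector of signs of $v$ spans the cycle space of a suitably oriented cycle. By (2.5), $J'$ is not cycle-nonnegative, and it is not symmetric. Start with an instance for $J'$ from Proposition 2.4, and let $L'$ be its Jacobian.

Replace its junction arc $i$ by a path of $2|v_i|+1$ ordinary arcs. Call the even-numbered arcs on this path *shared*. Scale the old costs and divide them along these paths so that every shared arc costs 1 and all costs are positive.

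Add an OD pair $(o',t')$, nodes $h_1,\dots,h_k$, and the following arcs:

- arcs $(o',h_i)$, which form the junction of type $J$;
- an arc from $h_i$ to the tail of each shared arc on path $i$;
- an arc from the head of each shared arc to $t'$;
- the arc $(o',t')$.

The last arc costs 4 and the others cost 1. The network remains acyclic, and the first pair gains no routes. The user optimal routes of the second pair are the direct arc and one route of four arcs through each shared arc. Send one unit along each of them, and let $H_2$ be their union.

The arc flows determine the flow of each pair. By Lemma 1.2, the spans of the faces are therefore the direct sums $Z(H)\oplus Z(H_2)$, where $H$ is an admissible graph of the old instance, now subdivided. Parametrize such a space by $z\in Z(H)$ and the vector $\zeta$ of total flows on the shared arcs. The second pair sends $\zeta_e-z_i$ through a shared arc $e$ on path $i$. The new junction arc $i$ thus carries

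$$\sum_{e\text{ shared on path }i}\zeta_e-|v_i|z_i.\tag{2.6}$$

Give the shared arcs slope $1/\eta$, and give all other new ordinary arcs slope $\eta$. Form the matrix of $L$ in the coordinates $(z,\zeta)$, using fundamental cycles for $z$, and multiply the rows of $\zeta$ by $\eta$. The result is a polynomial matrix in $\eta$. At $\eta=0$ it is block triangular. By (2.6), its diagonal blocks are the form of $L'$ on $Z(H)$ and an identity matrix.

Its determinant is consequently a polynomial with constant term $\delta(H,L')\ne0$. The degree and the binary lengths of the coefficients are polynomially bounded, uniformly in $H$. Taking $\eta=2^{-r}$, where $r$ is a sufficiently large polynomial in the input size, preserves every sign. The new instance is regular exactly when the old one is. □

### 2.4. Monotone Junctions

If $L$ is psd, no determinant in Theorem 1.1 is negative, because each is a limit of positive determinants for $L+s\,\mathrm{Id}$. It can still be hard to decide whether one of them vanishes.

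**Proposition 2.7.** *Let the rational matrix $J$ be psd but not psd-plus. Regularity of instances over $\{J\}$ is coNP-hard on acyclic networks with one OD pair and all ordinary slopes equal to one.*

**Proof.** By Lemma 1.3, irregularity means that some admissible $H$ has a nonzero $z\in Z(H)$ with $Lz$ orthogonal to $Z(H)$. Equivalently, there are node potentials $\pi$ such that

$$(Lz)_a=\pi(\operatorname{head}a)-\pi(\operatorname{tail}a)\qquad(a\in H).\tag{2.7}$$

In that case $z^TLz=0$. Hence $z$ vanishes on ordinary arcs, and its restriction to each junction lies in $\mathcal N=\ker(J+J^T)$. Also, the two ends of each ordinary arc of $H$ have equal potentials.

We reduce from set splitting, which is NP-complete (Garey and Johnson 1979). Given nonempty sets $X_1,\dots,X_m$, one must color the elements of their union with $+$ and $-$ so that each set contains both colors.

*Step 1: groups of junctions.* A subspace is spanned by its nonzero vectors of minimal support. We can therefore choose an integer $v\in\mathcal N$ of minimal support $\Sigma$ such that $y=Jv\ne0$. Every vector of $\mathcal N$ supported in $\Sigma$ is a multiple of $v$, and $\sum_iv_iy_i=0$.

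Put $P=\prod_{i\in\Sigma}|v_i|$. A *group* consists of $P^2$ numbered junctions. For each $i\in\Sigma$, arrange their copies of arc $i$ in an *array* of $P/|v_i|$ parallel directed paths, each with $P|v_i|$ arcs. For the first $i\in\Sigma$, let the paths correspond to blocks of consecutive junctions. For every other $i$, let them correspond to residue classes modulo $P/|v_i|$.

Suppose each junction carries a multiple of $v$, and flow is conserved at the interior nodes of the paths. Junctions on one path then carry the same multiple. Every block meets every residue class, and if $|\Sigma|=1$ there is only one path. So all junctions of the group carry the same vector $sv$. We call $s$ the *level* of the group. Array $i$ then carries total flow $sP\operatorname{sign}(v_i)$. Its *rise*, the sum of $Lz$ along any one of its paths, is $sP|v_i|y_i$.

Two groups at levels $1$ and $-1$ thus supply two arrays for each $i\in\Sigma$. The *forward* array has flow $P$ and rise $Pv_iy_i$. The *backward* array has flow $-P$ and rise $-Pv_iy_i$.

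*Step 2: a ring.* A *wedge* consists of a directed series of forward arrays and a directed series of backward arrays, both ending at a common *tip*. We use $2m+1$ wedges. The forward side of wedge $j$ starts at a node $o_j$, and its backward side starts at $o_{j+1}$, with indices taken cyclically. The stated flows then form a circulation $\bar z$ on this ring. The tip of the last wedge is the destination $t$.

We choose the wedges, together with nodes $n_h^\pm$ for $1\le h\le m$ and nodes $g^\pm$, so that $\bar z$ satisfies (2.7) for potentials with

$$\bar\pi(o_j)=\bar\pi(t)=0,\qquad\bar\pi(n_h^\pm)=\bar\pi(g^\pm)=\pm\rho,\qquad\rho\ne0.\tag{2.8}$$

There are two cases.

First suppose that some $v_iy_i\ne0$. Split $\Sigma$ into the indices with $v_iy_i>0$ and the rest; both parts are nonempty. Put $\rho=P\sum_{v_iy_i>0}v_iy_i$. By joining the arrays of each part in series, a pair of groups gives forward chains $F^\pm$ and backward chains $R^\pm$, with rises $\pm\rho$. For each $h$, use one pair of groups to make the wedge $(F^+,R^+)$ with tip $n_h^+$ and the wedge $(F^-,R^-)$ with tip $n_h^-$. Use one more pair for the last wedge. Its forward side is $F^+$ followed by $F^-$, joined at $g^+$. Its backward side is $R^-$ followed by $R^+$, joined at $g^-$.

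Now suppose that all $v_iy_i=0$. Choose $r\notin\Sigma$ with $y_r\ne0$, and put $\rho=y_r$. Make each wedge from all the arrays of one pair of groups. All rises on the ring are zero. From the tips of the first $2m$ wedges, attach one arc each, leading to the new nodes $n_h^\pm$. For the arc into $n_h^\pm$, use arc $r$ of a junction of that wedge at level $\pm1$. Also attach arcs from new nodes $g^\pm$ to $t$, using arc $r$ of junctions of the last wedge at levels $\mp1$.

In both cases (2.8) holds. Call the resulting graph $\Gamma$. Junction arcs that have not been placed in $\Gamma$ will run from the origin to $t$, with costs so high that they lie on no user optimal route.

Consider any $z\in Z(\Gamma)$ whose restriction to each junction lies in $\mathcal N$. It vanishes on the pendant arcs and the unplaced arcs, so each junction carries a multiple of $v$. By Step 1, each group has a single level. Conservation around the ring determines all these levels from one of them. Hence $z$ is a multiple of $\bar z$.

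*Step 3: the instance.* Add the origin $o$ and one node for each element $e$. Add the following ordinary arcs of slope one:

$$(o,o_j),\qquad(n_h^\pm,e)\ \text{ for }e\in X_h,\qquad(e,g^\pm).$$

Together with $\Gamma$, they form an acyclic union of paths from $o$ to $t$. Apply Lemma 1.3, taking for $H^0$ a single route along the forward side of the last wedge.

Suppose a splitting exists. Let $H$ contain $\Gamma$ and all arcs $(o,o_j)$. For each element $e$ of color $\pm$, include $(e,g^\pm)$ and all arcs $(n_h^\pm,e)$ with $e\in X_h$. Every node except $o$ has an entering arc, and every node except $t$ has a leaving arc. So $H$ is admissible. Extend $\bar\pi$ by $\bar\pi(o)=0$ and by $\bar\pi(e)=\pm\rho$ according to color. Then $\bar z$ satisfies (2.7), and the instance is irregular.

Conversely, suppose (2.7) holds for an admissible $H$ and a nonzero $z\in Z(H)$. By Step 2, we may rescale so that $z=\bar z$. Then $H$ contains the whole ring. In the second case it also contains the arcs into the nodes $n_h^\pm$, because they are the only arcs leaving the corresponding tips. After adding a constant to $\pi$, we have $\pi(n_h^\pm)=\pm\rho$.

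Since $H$ is a union of routes, it contains an ordinary arc from each $n_h^\pm$ to an element of $X_h$. That element has potential $\pm\rho$. Give color $+$ to the elements of $H$ with potential $\rho$, and color $-$ to all others. This splits every set. □

### 2.5. Summary

**Theorem 2.8.** *Consider instances as defined in the Introduction, with rational data, positive demands and equilibrium arc costs, and all directed paths as routes. Fix a finite set $\mathcal J$ of rational square matrices and a rational square matrix $J$.*

1. *If all members of $\mathcal J$ are symmetric, or all are psd-plus, regularity over $\mathcal J$ is decidable in polynomial time for any number of OD pairs.*

2. *Otherwise regularity over $\mathcal J$ is coNP-complete, even on acyclic networks with one OD pair and all ordinary slopes equal to one. If some member is not psd, the number of junctions can also be bounded by a constant depending on $\mathcal J$.*

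3. *For one OD pair and one junction of type $J$ whose arcs are all used, regularity is decidable in polynomial time if $J$ is symmetric or cycle-nonnegative. Otherwise it is coNP-complete, even on acyclic networks with all ordinary slopes equal to one.*

4. *For two OD pairs and one junction of type $J$, regularity is coNP-complete whenever $J$ is neither symmetric nor psd.*

**Proof.** Membership in coNP is in Lemma 1.2. Symmetry and the psd-plus property are preserved by block diagonal sums, so Proposition 2.1 gives Part 1. Propositions 2.1, 2.2, and 2.4 give Part 3, and Proposition 2.6 gives Part 4.

For Part 2, choose a nonsymmetric $J_1\in\mathcal J$ and a matrix $J_2\in\mathcal J$ that is not psd-plus. Choose $J_2$ not psd if possible. The two matrices may coincide. The sum $J_1\oplus J_2$ is neither symmetric nor psd-plus, and each copy of it consists of two junctions over $\mathcal J$. If it is psd, apply Proposition 2.7. If not, apply Lemma 2.5 and then Proposition 2.4. □

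We compare this theorem with the conditions of Lu (2008, §2.3). Her first condition is positive definiteness on $K-K$. By Proposition 2.1, it is exact for psd-plus junctions. In the hard cases, no system of sufficient conditions verifiable in polynomial time can cover all regular instances, unless NP = coNP. This remains true if the conditions may use auxiliary certificates of polynomial size, such as scaling matrices.

Direct enumeration is also close to optimal in the worst case. With one OD pair there are at most $2^\alpha$ admissible graphs. Before its slopes are made equal to one, the network of Proposition 2.4 has a number of arcs linear in the number of vertices and edges of the cut instance. Under the exponential time hypothesis, maximum cut has no algorithm subexponential in that number, by the sparsification lemma of Impagliazzo, Paturi, and Zane (2001) and the standard linear-size reductions. Under that hypothesis, the hard cases of Part 3 with arbitrary positive slopes therefore admit no test running in time $2^{o(\alpha)}$ times a polynomial in the input size.

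Lu's second condition asks that a Schur complement be a P-matrix. Our instances give a lower bound for that test too.

**Corollary 2.9.** *Recognizing P-matrices is coNP-complete among rational matrices $M$ with $\operatorname{rank}(M-M^T)\le2$.*

**Proof.** A nonpositive principal minor certifies a negative answer. For hardness, apply Proposition 2.4 to

$$J=\begin{bmatrix}1&3\\0&1\end{bmatrix},$$

which violates (1.2). Extend a basis of $Z(H^0)$ by one cycle for each switch, using only that switch and arcs of $H^0$. Let $X$ be the matrix of the form of $L$ in this basis. Let $M$ be the Schur complement obtained by eliminating the block of $Z(H^0)$. The principal minor of $M$ indexed by $I$ has the sign of $\delta(H^I,L)/\delta(H^0,L)$. Thus $M$ is a P-matrix exactly when the instance is regular.

The matrix $X$ is nonsingular, and $\operatorname{rank}(X-X^T)\le2$. Inversion preserves the rank of the skew-symmetric part, because $X^{-1}-X^{-T}=X^{-1}(X^T-X)X^{-T}$. Since $M^{-1}$ is a principal submatrix of $X^{-1}$, we obtain $\operatorname{rank}(M-M^T)\le2$. □

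Two is the least possible rank here, unless P = NP. A smaller rank means that $M$ is symmetric, and a symmetric matrix is a P-matrix exactly when it is positive definite.

## 3. Examples

### 3.1. Example 1

Let the only junction consist of a minor stream that yields to a major stream:

$$J=\begin{bmatrix}s_1&\gamma\\0&s_2\end{bmatrix},\qquad s_1,s_2>0,$$

with fixed rational entries. The results above give the following table.

| Strength of the interaction | One OD pair | Two OD pairs |
|---|---|---|
| $\lvert\gamma\rvert<2\sqrt{s_1s_2}$ | always regular | always regular |
| $2\sqrt{s_1s_2}<\lvert\gamma\rvert<s_1+s_2$ | always regular | coNP-complete |
| $\lvert\gamma\rvert>s_1+s_2$ | coNP-complete | coNP-complete |

In the first row, $L$ is positive definite. For the second row with one OD pair, apply (1.3) to an admissible graph and to whichever junction arcs it contains. Every coefficient is one of $1$, $s_1$, $s_2$, $s_1s_2$, and $s_1+s_2\pm\gamma$, and all of these are positive. The other entries follow from (1.2) and Theorem 2.8.

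In particular, regularity is coNP-complete with one OD pair when $L$ is the identity matrix with one off-diagonal entry changed to any fixed rational $\gamma>2$.

### 3.2. Example 2

This example shows why the smallest and largest faces do not suffice. Take nodes $o,m,v,t$ and the following arcs.

| Arc | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| Ends | $(m,v)$ | $(o,v)$ | $(o,m)$ | $(v,t)$ | $(o,t)$ | $(o,m)$ | $(o,t)$ |
| $L_{aa}$ | 1 | 1 | 4 | 1 | 3 | 4 | 3 |
| $x^0_a$ | 1 | 1 | 1 | 2 | 1 | 0 | 0 |
| $c^0_a$ | 10 | 20 | 10 | 10 | 30 | 10 | 30 |

Arcs 1 and 2 merge at $v$, and the only nonzero off-diagonal entry is $L_{12}=5$. The demand is 3, and every route costs 30.

The admissible graphs are obtained from $H^0$ by adding no arc, arc 6, arc 7, or both. Their determinants $\delta$ are $9$, $-8$, $45$, and $24$, respectively. The signs on $K\cap(-K)$ and on $K-K$ are both positive, but the equilibrium is not regular.

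### 3.3. Example 3

The Jacobian in Lu (2008, §3.1) is a symmetric, indefinite $4\times4$ matrix. By Theorem 2.8, regularity can be decided in polynomial time in networks with any number of junctions of this type.

The determinant of that matrix on the cycle space of two pairs of parallel arcs is $-3$. No sufficiently close matrix is therefore cycle-nonnegative. After any sufficiently small nonsymmetric rational perturbation, a single such junction makes the test coNP-complete with one OD pair.

## 4. Conclusion

For a fixed list of junction types, the homeomorphism hypothesis of Lu (2008) has an exact polynomial-time test when the types are all symmetric or all psd-plus. For every other list the test is coNP-complete. The difficulty is present with one OD pair, affine costs, and an exactly known equilibrium.

The hard instances have many routes that are user optimal but unused. When the critical cone is a subspace, it has only one face, and one determinant decides regularity. The lower bounds thus concern the degenerate equilibria for which semiderivatives are needed.

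We have not classified networks with a single junction that is psd but not psd-plus when there are several OD pairs. The reductions also use nonplanar networks, and the planar case remains open.

## References

Coxson, G. E. 1994. The P-matrix problem is co-NP-complete. *Math. Programming* **64** 173–178.

Dafermos, S. 1980. Traffic equilibrium and variational inequalities. *Transportation Sci.* **14** 42–54.

Dontchev, A. L., R. T. Rockafellar. 1996. Characterizations of strong regularity for variational inequalities over polyhedral convex sets. *SIAM J. Optim.* **6** 1087–1105.

Garey, M. R., D. S. Johnson. 1979. *Computers and Intractability*. W. H. Freeman, San Francisco.

Gremban, K. D. 1996. Combinatorial preconditioners for sparse, symmetric, diagonally dominant linear systems. Ph.D. thesis, Carnegie Mellon University, Pittsburgh.

Heydecker, B. G. 1983. Some consequences of detailed junction modeling in road traffic assignment. *Transportation Sci.* **17** 263–281.

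Impagliazzo, R., R. Paturi, F. Zane. 2001. Which problems have strongly exponential complexity? *J. Comput. System Sci.* **63** 512–530.

Lu, S. 2008. Sensitivity of static traffic user equilibria with perturbations in arc cost function and travel demand. *Transportation Sci.* **42** 105–123.

Luo, Z.-Q., P. Tseng. 1991. A decomposition property for a class of square matrices. *Appl. Math. Lett.* **4** 67–69.

Nielsen, R. O., A. N. Willson, Jr. 1980. A fundamental result concerning the topology of transistor circuits with multiple equilibria. *Proc. IEEE* **68** 196–208.

Nishi, T., L. O. Chua. 1984. Topological criteria for nonlinear resistive circuits containing controlled sources to have a unique solution. *IEEE Trans. Circuits Systems* **31** 722–741.

Patriksson, M., R. T. Rockafellar. 2003. Sensitivity analysis of aggregated variational inequality problems, with application to traffic equilibria. *Transportation Sci.* **37** 56–68.

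Poljak, S., J. Rohn. 1993. Checking robust nonsingularity is NP-hard. *Math. Control Signals Systems* **6** 1–9.

Qiu, Y., T. L. Magnanti. 1989. Sensitivity analysis for variational inequalities defined on polyhedral sets. *Math. Oper. Res.* **14** 410–432.

Robinson, S. M. 1980. Strongly regular generalized equations. *Math. Oper. Res.* **5** 43–62.

Robinson, S. M. 1992. Normal maps induced by linear transformations. *Math. Oper. Res.* **17** 691–714.

Robinson, S. M. 1993. Nonsingularity and symmetry for linear normal maps. *Math. Programming* **62** 415–425.

Smith, M. J. 1979. The existence, uniqueness and stability of traffic equilibria. *Transportation Res. Part B* **13** 295–304.

Smith, M. J. 1982. Junction interactions and monotonicity in traffic assignment. *Transportation Res. Part B* **16** 1–3.

Tobin, R. L., T. L. Friesz. 1988. Sensitivity analysis for equilibrium network flow. *Transportation Sci.* **22** 242–250.

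Tseng, P. 2000. Co-NP-completeness of some matrix classification problems. *Math. Programming* **88** 183–192.

Wang, J., H. Shao, T. Wu. 2026. Regularity of the price of anarchy in routing games over the multivariate demand space. arXiv:2610.16185.
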